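# Weak minimal elements for nonsolid cones and a characterization of Banach spaces among Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a convex cone with nonempty quasi relative interior, and let weak minimality be defined by this set. We prove that in a Banach space, and in a dual Banach space with its weak\* topology, a nonempty set $A$ with $A+C$ closed has a weak minimal element if and only if $A-C\nsubseteq A+C$. No convexity, boundedness or compactness of $A$ is needed. Conversely, if this criterion is valid for all such cones and sets in a Fréchet space, or in its weak\* dual, then the Fréchet space is normable. When $A+C$ is required to be convex, exactly one more Fréchet space, up to isomorphism, satisfies the criterion, namely $\mathbb R^{\mathbb N}$. We apply the criterion to compact or coercive set-valued problems ordered by cones with nonempty quasi interior.

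**Keywords** Quasi relative interior · Weak minimal element · Set-valued optimization · Variational principle · Fréchet space · Vector closure

## 1 Introduction and preliminaries

Let $Y$ be a real Hausdorff locally convex space ordered by a convex cone $C$, and let $F:K\rightrightarrows Y$ be a mapping with nonempty values on a nonempty set $K$. We consider the problem

$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to}\quad x\in K$$

in the vector approach. Thus $\bar x$ is a weak minimal solution when $F(\bar x)$ contains a weak minimal element of $F(K)=\bigcup_{x\in K}F(x)$, and solvability is a property of the set $F(K)$.

Suppose that the algebraic interior $\operatorname{cor}(C)$ is nonempty. Chinaie, Fakhar, Fakhar and Hajisharifi [6, Corollary 3] proved that a nonempty set $A$ with $A+C$ vectorially closed has a weak minimal element exactly when $A+C\ne Y$. From this they derived existence theorems for nonconvex problems (SOP). The later existence results in [9,12,13] also concern cones with interior points.

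The positive cones of $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, and of the space of measures on $[0,1]$ have empty algebraic interior. For such cones, weak minimality is defined through the quasi relative interior of Borwein and Lewis [4]. Bao and Mordukhovich [2] introduced several notions of relative minimizer, including this one, and studied existence under lower boundedness and Palais–Smale conditions. Optimality conditions for the quasi interior notion can be found in [11]. The argument of [6] is not available here, because it depends on the fact that no boundary point of $A+C$ is strictly dominated. For $A=C=\ell_2^+$, every point of $A+C$ is a boundary point, and the strictly dominated points are dense in $A+C$.

Our aim is to determine where the criterion of [6] survives without interior points. We say that $Y$ has *property* (W) if the following holds: whenever $C$ is a convex cone with nonempty quasi relative interior, $A+C$ is closed and $A-C\nsubseteq A+C$, the set $A$ has a weak minimal element. The condition $A-C\nsubseteq A+C$ is necessary, and it reduces to $A+C\neq Y$ when $C$ has quasi interior points. *Property* $(\mathrm W_c)$ is the same statement restricted to convex $A+C$. For a Fréchet space $Z$ we prove in Theorem 5 that

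- $Z$ has (W) if and only if $Z$ is normable;
- $Z$ has $(\mathrm W_c)$ if and only if $Z$ is normable or isomorphic to $\mathbb R^{\mathbb N}$;
- the weak\* dual of $Z$ has (W), or equivalently $(\mathrm W_c)$, if and only if $Z$ is normable.

The closest earlier work concerns support points of convex sets. If $C$ has quasi interior points, then each support point of a convex set $A+C$ is weakly minimal in it. Hence, for convex sets and such cones, existence follows from the Bishop–Phelps theorem [3] and its weak\* version due to Phelps [17]. For nonconvex sets in the norm topology, our proof is a short application of Ekeland's principle [8], in the spirit of the support cones of [3,18]. The weak\* case requires a variational principle in which the perturbation is a compact seminorm (Theorem 1).

Closed convex sets without support points were constructed in [5,10,14,16]. The absence of weak minimal elements is a stronger requirement. For example, Klee's supportless set [14] lies in $\mathbb R^{\mathbb N}$, and this space turns out to have $(\mathrm W_c)$.

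Section 2 contains the variational principle and a comparison of vector and topological closures. Section 3 gives the existence theorems, Sect. 4 proves the converse statements, and Sect. 5 treats (SOP).

We now fix the notation. We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $\mathbb R_+=[0,\infty)$. A Fréchet space is a complete metrizable locally convex space, and $\mathbb R^{\mathbb N}$ carries the product topology. The core convex topology of a linear space is its finest locally convex topology. Cones contain $0$, and $C^+=\{f\in Y^*:f\ge0\text{ on }C\}$. Let $A\subseteq Y$ be nonempty.

- The *vector closure* $\operatorname{vcl}(A)$ consists of the points $y$ for which there are $q\in Y$ and $t_n\ge0$, $t_n\to0$, with $y+t_nq\in A$. The set $A$ is *vectorially closed* if $\operatorname{vcl}(A)=A$.
- The *quasi relative interior* and the *quasi interior* of $C$ are
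$$\operatorname{qri}(C)=\{d\in C:\operatorname{cl}(C-\mathbb R_+d)=\operatorname{cl}(C-C)\},\qquad \operatorname{qi}(C)=\{d\in C:\operatorname{cl}(C-\mathbb R_+d)=Y\}.$$
They coincide when $\operatorname{qi}(C)\neq\emptyset$.
- When $\operatorname{qri}(C)\ne\emptyset$, the set of *weak minimal elements* of $A$ is
$$\operatorname{WMin}(A,C)=\{a\in A:(a-\operatorname{qri}(C))\cap A=\emptyset\}.$$
- The set $A$ is *$C$-proper* if $A+C\ne Y$, and *relatively $C$-proper* if $A-C\nsubseteq A+C$.

If $A+C$ is closed and $\operatorname{qi}(C)\ne\emptyset$, then the two kinds of properness agree, since $C-C$ is dense. If $\operatorname{cor}(C)\ne\emptyset$ and $Y$ has the core convex topology, then $\operatorname{qri}(C)=\operatorname{cor}(C)$, and $\operatorname{WMin}(A,C)$ is the set studied in [6].

By the bipolar theorem, for $d\in C$ we have

$$d\in\operatorname{qri}(C)\iff f(d)>0\ \text{ for every } f\in C^+\text{ which is not identically zero on }C. \tag{1}$$

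Likewise, $d\in\operatorname{qi}(C)$ if and only if $f(d)>0$ for all $f\in C^+\setminus\{0\}$. In particular, $C+\operatorname{qri}(C)\subseteq\operatorname{qri}(C)$.

**Lemma 1** *Let $\operatorname{qri}(C)\neq\emptyset$ and $E=A+C$.*

(i) *If $z\in E$ and $(z-\operatorname{qri}(C))\cap E=\emptyset$, then $z\in\operatorname{WMin}(A,C)+C$.*

(ii) *If $\operatorname{WMin}(A,C)\ne\emptyset$, then $A$ is relatively $C$-proper.*

*Proof* (i) Write $z=a+c$ with $a\in A$ and $c\in C$. If $a-d\in A$, then $z-d\in E$. Hence $a$ is weakly minimal.

(ii) Suppose that $A-C\subseteq A+C$, and take $a\in A$ and $d\in\operatorname{qri}(C)$. Then $a-d=a'+c$ with $a'\in A$ and $c\in C$. So $a-a'\in\operatorname{qri}(C)$, and $a$ is not weakly minimal. □

We use three classical results.

- *Ekeland's principle* [8]. Let $g$ be lower semicontinuous, real valued and bounded below on a complete metric space $(S,\varrho)$. Given $y_0\in S$ and $\varepsilon>0$, there is $z\in S$ with $g(z)\le g(y_0)$ and $g(z)\le g(y)+\varepsilon\varrho(y,z)$ for all $y\in S$.
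- *Eidelheit's theorem* [7], [15, Sect. 26]. Every nonnormable Fréchet space admits a continuous linear surjection onto $\mathbb R^{\mathbb N}$.
- *The open decomposition theorem* [1, Chap. 2]. If $C$ is a closed convex cone in a Fréchet space $Y$ and $C-C=Y$, then $(U\cap C)-(U\cap C)$ is a neighborhood of $0$ for every neighborhood $U$ of $0$.

## 2 Vector closure and a weak\* variational principle

Theorem 1 of [6] identifies $\operatorname{vcl}(A+C)$ with $\operatorname{cl}(A+C)$ when $C$ has interior points. We first note that in Fréchet spaces the same is true for closed generating cones. For these cones, our closedness assumption is therefore the algebraic one of [6].

**Proposition 1** *Let $Y$ be a Fréchet space, and let $C$ be closed with $C-C=Y$. Then $\operatorname{vcl}(A+C)=\operatorname{cl}(A+C)$ for every nonempty $A\subseteq Y$.*

*Proof* Let $p_1\le p_2\le\cdots$ be seminorms defining the topology, and let $y\in\operatorname{cl}(A+C)$. By the open decomposition theorem, there are $y_n\in A+C$ and $c_n,c_n'\in C$ with $y_n-y=c_n-c_n'$ and $p_n(c_n)\le4^{-n}$. Put $q=\sum_n2^nc_n$. Since $C$ is closed, $2^{-n}q-c_n\in C$. Therefore
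$$y+2^{-n}q=y_n+c_n'+(2^{-n}q-c_n)\in A+C,$$
and $y\in\operatorname{vcl}(A+C)$. The other inclusion is immediate. □

Let $X$ be a Banach space. For a nonempty bounded set $Q\subseteq X$ put
$$p_Q(y)=\sup_{x\in Q}|\langle y,x\rangle|,\qquad y\in X^*.$$
We call $p_Q$ a *compact seminorm* if $Q$ is norm compact. Such a seminorm is weak\* lower semicontinuous. It is also continuous for the Mackey topology $\tau(X^*,X)$, because the closed absolutely convex hull of $Q$ is compact.

The next theorem replaces the norm in Ekeland's principle by a compact seminorm. The successive choice of finite sets in its proof is modeled on the usual proof of the Banach–Dieudonné theorem. The additional point is to keep the minimizers in a fixed ball.

**Theorem 1** *Let $X$ be a Banach space. Let $u:X^*\to\mathbb R\cup\{+\infty\}$ be bounded below, not identically $+\infty$, and weak\* lower semicontinuous on every closed ball. Let $b\in X^*$, $\varepsilon>0$ and $m=\inf\,(u+\varepsilon\|\cdot-b\|)$. Suppose that*
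$$\mu<m<\inf u+\varepsilon R.$$
*Then there are a compact seminorm $p\le\varepsilon\|\cdot\|$ and a point $z$ with $\|z-b\|\le R$ such that*
$$\mu\le u(z)+p(z-b)\le u(y)+p(y-b)\qquad\text{for all }y\in X^*.$$

*Proof* We may assume that $b=0$. If $q$ is a weak\* continuous seminorm and $\delta>0$, then $\Phi=u+q+\delta\|\cdot\|$ has weak\* compact sublevel sets, and so it attains its minimum. Call $(q,\delta)$ *admissible* if $\min\Phi>\mu$ and every minimizer of $\Phi$ has norm less than $R$. By assumption, $(0,\varepsilon)$ is admissible.

Let $(q,\delta)$ be admissible. We claim that $(q+\frac\delta2p_S,\frac\delta2)$ is admissible for some nonempty finite subset $S$ of the unit ball of $X$. Put
$$\Phi_S=u+q+\tfrac\delta2p_S+\tfrac\delta2\|\cdot\|\le\Phi .$$
If the claim fails, then each $\Phi_S$ has a minimizer $y_S$ such that

$$\|y_S\|\ge R\quad\text{or}\quad\Phi_S(y_S)\le\mu. \tag{2}$$

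Direct the sets $S$ by inclusion. The net $(y_S)$ is bounded, since $\frac\delta2\|y_S\|\le\min\Phi-\inf u$. Along a subnet we have $y_S\to\bar y$ weak\*, $\|y_S\|\to r\ge\|\bar y\|$ and $\Phi_S(y_S)\to\lambda$. For each fixed $S_0$, eventually $p_S\ge p_{S_0}$. Hence $\liminf p_S(y_S)\ge\sup_{S_0}p_{S_0}(\bar y)=\|\bar y\|$, and
$$\min\Phi\ge\lambda\ge\Phi(\bar y)+\tfrac\delta2\,(r-\|\bar y\|).$$
It follows that $\bar y$ minimizes $\Phi$, that $r=\|\bar y\|<R$, and that $\lambda=\min\Phi>\mu$. This contradicts (2) and proves the claim.

Repeated use of the claim gives finite subsets $S_1,S_2,\dots$ of the unit ball such that each function
$$\Phi_n=u+\varepsilon\sum_{k\le n}2^{-k}p_{S_k}+\varepsilon2^{-n}\|\cdot\|$$
is greater than $\mu$ and has a minimizer $z_n$ with $\|z_n\|<R$. Put $p=\varepsilon\sum_k2^{-k}p_{S_k}$. Then $p\le\varepsilon\|\cdot\|$, and $p=p_Q$ for the compact set
$$Q=\Big\{\varepsilon\sum_k2^{-k}x_k:\ x_k\in S_k\cup(-S_k)\Big\}.$$
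The functions $\Phi_n$ decrease pointwise to $u+p$, so $u+p\ge\mu$. Let $z$ be a weak\* cluster point of $(z_n)$; then $\|z\|\le R$. For $y\in X^*$ and $n\ge N$,
$$(u+p)(z_n)\le\Phi_n(z_n)\le\Phi_n(y)\le\Phi_N(y).$$
Lower semicontinuity on the ball of radius $R$ gives $(u+p)(z)\le\Phi_N(y)$. It remains to let $N\to\infty$. □

By the triangle inequality, the point $z$ also satisfies Ekeland's inequality $u(z)\le u(y)+p(y-z)$ for all $y$.

## 3 Weak minimal elements

The following test takes the place of the connectedness argument in [6]. The function $h$ in it need not be monotone.

**Lemma 2** *Let $\operatorname{qri}(C)\neq\emptyset$, $E=A+C$, $M=\operatorname{cl}(C-C)$ and $z\in E$. Let $h:Y\to\mathbb R$ be convex and continuous for the Mackey topology $\tau(Y,Y^*)$. If $z$ minimizes $h$ on $E\cap(z+M)$ but not on $z+M$, then $z\in\operatorname{WMin}(A,C)+C$.*

*Proof* Suppose that $z-d\in E$ for some $d\in\operatorname{qri}(C)$. Let $v=c-\lambda d$ with $c\in C$ and $\lambda\ge0$, and choose $t\in(0,1]$ with $t\lambda\le1$. Then
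$$z+tv=(z-d)+(1-t\lambda)d+tc\in E\cap(z+M).$$
Hence $h(z)\le h(z+tv)\le(1-t)h(z)+th(z+v)$, and so $h(z)\le h(z+v)$. The convex set $C-\mathbb R_+d$ has closure $M$ in every topology compatible with the duality, in particular in the Mackey topology. Thus $z$ minimizes $h$ on $z+M$, a contradiction. Now apply Lemma 1(i). □

**Theorem 2** *Let $Y$ be a Banach space, or a dual Banach space with its weak\* topology. Let $\operatorname{qri}(C)\ne\emptyset$, and let $A$ be nonempty with $A+C$ closed. In the weak\* case it is enough that $A+C$ meets every closed ball in a weak\* closed set. Then the following statements are equivalent:*

(i) *$A$ is relatively $C$-proper;*

(ii) *$\operatorname{WMin}(A,C)$ is nonempty.*

*Moreover, each $y\in A+C$ with $y-C\nsubseteq A+C$ belongs to the norm closure of $\operatorname{WMin}(A,C)+C$.*

*Proof* By Lemma 1(ii), it suffices to prove the last assertion. Put $E=A+C$, $M=\operatorname{cl}(C-C)$ and $E_0=E\cap(y+M)$. In both cases $E_0$ is norm closed. Choose $c\in C$ with $y-c\notin E$. Then $\{t\ge0:y-tc\in E\}$ is an interval $[0,t_0]$. Put $y_0=y-t_0c$, fix $\delta>0$, and let $b=y_0-\delta c$. We have $b\in(y+M)\setminus E_0$ and
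$$0<m:=\operatorname{dist}(b,E_0)\le\delta\|c\|.$$

Suppose first that $Y$ has the norm topology. Apply Ekeland's principle to $\|\cdot-b\|$ on $E_0$. It gives $z\in E_0$ with $\|z-b\|\le\delta\|c\|$ which minimizes
$$h=\|\cdot-b\|+\tfrac12\|\cdot-z\|$$
on $E_0$. Also $h(b)=\frac12\|z-b\|<h(z)$.

In the weak\* case, apply Theorem 1 to the function equal to $0$ on $E_0$ and $+\infty$ elsewhere, with $\varepsilon=1$, $\mu=m/2$ and $R=2m$. It gives a compact seminorm $p$ and a point $z\in E_0$ with $\|z-b\|\le2\delta\|c\|$ which minimizes $h=p(\cdot-b)$ on $E_0$. Here $h(b)=0<m/2\le h(z)$.

In either case Lemma 2 shows that $z\in\operatorname{WMin}(A,C)+C$. The point $z+t_0c$ belongs to the same set, and its distance from $y$ is at most $3\delta\|c\|$. Since $\delta$ is arbitrary, the assertion follows. □

**Corollary 1** *Let $Y$ be as in Theorem 2, let $\operatorname{qi}(C)\ne\emptyset$, and let $A$ be nonempty with $A+C$ closed. Then $\operatorname{WMin}(A,C)\ne\emptyset$ if and only if $A$ is $C$-proper. In that case $A+C$ is the norm closure of $\operatorname{WMin}(A,C)+C$.*

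*Proof* If $y-C\subseteq A+C$ for some $y$, then $A+C$ contains the dense set $y+C-C$ and equals $Y$. Now use Theorem 2. □

*Remark 1* In Theorem 2, $\operatorname{qri}(C)$ cannot be replaced by any larger subset of $C$. If $d\in C\setminus\operatorname{qri}(C)$, then by (1) some $f\in C^+$ vanishes at $d$ but not on all of $C$. The half-space $A=\{f\ge0\}$ equals $A+C$ and is closed and relatively $C$-proper, while $A-d=A$.

*Example 1* (a) Let $Y=C[0,1]^*$, and let $C$ be the cone of nonnegative measures. In the norm topology $\operatorname{qri}(C)=\emptyset$, since every measure is annihilated by some functional $\nu\mapsto\nu(\{t\})$. In the weak\* topology $\operatorname{qi}(C)$ is the set of nonnegative measures with full support. So only the weak\* case of Theorem 2 applies to this cone.

(b) Theorem 2 does not come from the existence of minimal elements. For $Y=\ell_2$ and $C=\ell_2^+$, the set $A=\{y:y_n\ge-1\text{ for all }n\}$ equals $A+C$ and is closed and $C$-proper. It has no minimal element, and all its sections $A\cap(a-C)$, $a\in A$, are unbounded.

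We have two positive results beyond normable spaces. The first restricts the cone, and the second restricts the set.

**Proposition 2** *Let $Y$ be a Fréchet lattice whose positive cone $C$ has nonempty quasi interior. If $A$ is nonempty and $C$-proper and $A+C$ is vectorially closed, then $\operatorname{WMin}(A,C)\neq\emptyset$.*

*Proof* By Proposition 1, $E=A+C$ is closed. Take $e\in E$ and $b_0\notin E$. Put $b=b_0\wedge e$ and $v=e-b$, and note that $b\notin E$. Let $(p_k)$ be lattice seminorms defining the topology. On the ideal generated by $v$, the formula
$$\|y\|=\sum_k2^{-k}\frac{p_k(y)}{1+p_k(v)}$$
defines a lattice norm. By dominated convergence, this norm and the topology of $Y$ have the same convergent and Cauchy sequences in the order interval $[-v,v]$. Thus $E_0=E\cap[b,e]$ is complete for the induced metric. Ekeland's principle gives $z\in E_0$ with
$$\|z-b\|\le\|y-b\|+\tfrac12\|y-z\|\qquad(y\in E_0).$$

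Suppose that $z-d\in E$ with $d\in\operatorname{qi}(C)$. Put $u=z-b\neq0$ and $u_n=u\wedge nd$. If $w\in\lambda d-C$ and $n\ge\lambda$, then $0\le u-u_n\le|u-w|$. Such points $w$ are dense, so $u_n\to u$. The point $y=z-u_n/n$ lies in $E_0$, and $y-b=(1-\frac1n)u+\frac1n(u-u_n)$. Substituting it above gives $\frac12\|u\|\le\|u-u_n\|\to0$, a contradiction. Lemma 1(i) completes the proof. □

**Proposition 3** *The space $\mathbb R^{\mathbb N}$ has property $(\mathrm W_c)$.*

*Proof* Let $\operatorname{qri}(C)\neq\emptyset$, let $E=A+C$ be closed and convex, and let $a-c\notin E$ for some $a\in A$ and $c\in C$. Denote by $D$ the set of continuous linear functionals which are bounded below on $E$. Then $D\subseteq C^+$. Separating $a-c$ from $E$, we obtain $f_1\in D$ with $f_1(c)>0$. The dual of $\mathbb R^{\mathbb N}$ has countable dimension, so $f_1$ extends to a finite or countable basis $(f_n)$ of $\operatorname{span}D$ contained in $D$. Choose $\varepsilon_n>0$ such that
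$$\Phi(y)=\sum_n\varepsilon_n\Big(f_n(y)-\inf_Ef_n\Big),\qquad y\in E,$$
is finite at $a$.

Let $(y_k)$ be a minimizing sequence for $\Phi$. Each sequence $(f_n(y_k))_k$ is bounded, and after passing to a subsequence we may assume that all of them converge. Every linear functional on the dual of $\mathbb R^{\mathbb N}$ is evaluation at a point. Hence there is $z$ with $f(z)=\lim_kf(y_k)$ for all $f\in\operatorname{span}D$. In particular $f(z)\ge\inf_Ef$ for $f\in D$, and $z\in E$ by the separation theorem. By Fatou's lemma, $z$ minimizes $\Phi$.

If $z-d\in E$ with $d\in\operatorname{qri}(C)$, then (1) gives $\Phi(z-d)\le\Phi(z)-\varepsilon_1f_1(d)<\Phi(z)$. This is impossible, so Lemma 1(i) applies. □

## 4 Closed sets without weak minimal elements

In each construction of this section we find a closed convex cone $C$ and a closed set $E$ such that

$$\emptyset\ne E=E+C\ne Y,\quad\text{and for every }y\in E\text{ there is }d\in\operatorname{qi}(C)\text{ with }y-d\in E. \tag{3}$$

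Such a set is relatively $C$-proper, and $\operatorname{WMin}(E,C)=\emptyset$. We first show that convexity is essential in Proposition 3. The set $E$ will be a union of convex sets, arranged so that the weak minimal elements of each piece are strictly dominated within another piece.

**Theorem 3** *In $\mathbb R^{\mathbb N}$ there are a closed convex cone $C$ and a closed set $E$ satisfying* (3).

*Proof* Let $P$ be the space of real polynomials of degree at most two. We work in $Y=P\times(\mathbb R^2)^{\mathbb N}$, which is isomorphic to $\mathbb R^{\mathbb N}$. Its points are written $(q,x)$ with $x=(x_n)$ and $x_n\in\mathbb R^2$. On $\mathbb R^2$ we use the norm $|(\xi,\eta)|_1=|\xi|+|\eta|$.

*Step 1: the construction.* For $\beta\in\mathbb N^{\mathbb N}$ put
$$k_n(\beta)=\beta_1+\dots+\beta_n,\qquad s(\beta)=\sum_n3^{-k_n(\beta)},\qquad\rho(\beta)=\sum_n2^{-k_n(\beta)}.$$
Since $k_n(\beta)\ge n$, the functions $s$ and $\rho$ take values in $(0,1]$ and are continuous for coordinatewise convergence. Moreover,

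$$|s(\alpha)-s(\beta)|\ge\tfrac12\,3^{-k_n(\beta)}\quad\text{if }(\alpha_1,\dots,\alpha_n)\ne(\beta_1,\dots,\beta_n). \tag{4}$$

Indeed, the least integer $k$ lying in exactly one of the sets $\{k_i(\alpha)\}_i$ and $\{k_i(\beta)\}_i$ is at most $k_n(\beta)$, and the difference is at least $3^{-k}-\sum_{i>k}3^{-i}$.

Define points $a_j=(j,j^2)$ and norms $\gamma_{n,\beta}$ on $\mathbb R^2$ by
$$\gamma_{n,\beta}(\xi,\eta)=\frac{|\eta-(2\beta_n-1)\xi|}{\beta_n}+3^{-k_n(\beta)}|\xi|.$$
The norm $\gamma_{n,\beta}$ depends only on $\beta_1,\dots,\beta_n$. Direct calculation gives, for $u\in\mathbb R^2$,

$$\gamma_{n,\beta}(u)\le3|u|_1,\qquad\gamma_{n,\beta}(u-a_{\beta_n})\ge\beta_n-1-2|u|_1, \tag{5}$$

$$\gamma_{n,\beta}(a_{\beta_n-1}-a_{\beta_n})=3^{-k_n(\beta)}\quad\text{if }\beta_n\ge2. \tag{6}$$

Now let
$$C=\Big\{(q,x):q(s(\beta))\ge\sum_n\gamma_{n,\beta}(x_n)\text{ for all }\beta\Big\},$$
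$$G_\beta=\Big\{(q,x):q(s(\beta))\ge\rho(\beta)+\sum_n\gamma_{n,\beta}(x_n-a_{\beta_n})\Big\},\qquad E=\bigcup_\beta G_\beta .$$
The set $C$ is a closed convex cone, and $G_\beta+C=G_\beta$. Also $(1,(a_{\beta_n})_n)\in G_\beta$ and $0\notin E$.

*Step 2: $E$ is closed.* Let $(q^m,x^m)\in G_{\beta^m}$ converge to $(q,x)$. The numbers $q^m(s(\beta^m))$ are bounded. By the second inequality in (5), the sequence $(\beta^m_n)_m$ is bounded for each $n$. So we may assume that $\beta^m\to\beta$ coordinatewise. For fixed $N$ and large $m$,
$$q^m(s(\beta^m))\ge\rho(\beta^m)+\sum_{n\le N}\gamma_{n,\beta}(x^m_n-a_{\beta_n}).$$
Letting $m\to\infty$ and then $N\to\infty$, we obtain $(q,x)\in G_\beta$.

*Step 3: quasi interior points.* Suppose that $d=(q,x)$ satisfies

$$\inf_\alpha\Big[q(s(\alpha))-\sum_{n\le N}\gamma_{n,\alpha}(x_n)\Big]>0\qquad\text{for every }N. \tag{7}$$

Then $d\in C$. Given $(r,w)\in Y$ and $N$, it follows from (5) and (7) that
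$$c=\big(\lambda q+r,\ (\lambda x_1+w_1,\dots,\lambda x_N+w_N,0,0,\dots)\big)$$
belongs to $C$ for large $\lambda$. The point $c-\lambda d$ agrees with $(r,w)$ in the polynomial and in the first $N$ further components. Hence $d\in\operatorname{qi}(C)$. In particular, $(t,0)\in\operatorname{qi}(C)$ for every constant $t>0$.

*Step 4: every point is strictly dominated.* Let $y=(q,x)\in G_\beta$, and put $u_n=x_n-a_{\beta_n}$.

Suppose first that $u_n=0$ for all $n\ge N$. Fix $n\ge N$, write $k=k_n(\beta)$, and obtain $\alpha$ from $\beta$ by increasing $\beta_n$ by one. Then
$$0<s(\beta)-s(\alpha)\le3^{-k},\qquad\rho(\beta)-\rho(\alpha)\ge2^{-k-1},$$
and by (6),
$$\sum_i\gamma_{i,\alpha}(x_i-a_{\alpha_i})=\sum_i\gamma_{i,\beta}(u_i)+3^{-k-1}.$$
If $L$ is a Lipschitz constant of $q$ on $[0,1]$, we get
$$q(s(\alpha))-\rho(\alpha)-\sum_i\gamma_{i,\alpha}(x_i-a_{\alpha_i})\ge2^{-k-1}-(L+1)3^{-k}=:t.$$
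For large $n$ we have $t>0$, and then $y-(t,0)\in G_\alpha\subseteq E$.

Suppose next that $u_n\neq0$ for infinitely many $n$. By (4) and (5), we can choose $T_n\ge0$ so large that the polynomial
$$q_n(\sigma)=\gamma_{n,\beta}(u_n)+T_n(\sigma-s(\beta))^2$$
satisfies $q_n(s(\alpha))\ge\gamma_{n,\alpha}(u_n)$ for all $\alpha$. Choose $\theta_n\in(0,1]$ such that $\tilde q=\sum_n\theta_nq_n$ converges in $P$, and put $d=(\tilde q,(\theta_nu_n)_n)$. For all $\alpha$ and $N$,
$$\tilde q(s(\alpha))-\sum_{n\le N}\gamma_{n,\alpha}(\theta_nu_n)\ge\sum_{n>N}\theta_nq_n(s(\alpha))\ge\sum_{n>N}\theta_n\gamma_{n,\beta}(u_n)>0.$$
The last sum does not depend on $\alpha$, so $d\in\operatorname{qi}(C)$ by Step 3. Finally,
$$(q-\tilde q)(s(\beta))\ge\rho(\beta)+\sum_n(1-\theta_n)\gamma_{n,\beta}(u_n),$$
which says that $y-d\in G_\beta$. □

In all other nonnormable Fréchet spaces the set $E$ can be chosen convex. The construction uses the following biorthogonal system.

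**Lemma 3** *Let $Y$ be a nonnormable Fréchet space which is not isomorphic to $\mathbb R^{\mathbb N}$, and let the seminorms $p_1\le p_2\le\cdots$ define its topology. Then there are a continuous seminorm $p$, numbers $\Lambda_n>0$, and a biorthogonal system in $Y\times Y^*$ formed by pairs $(v_n,w_n)$, $n\in\mathbb N_0$, and $(e_{nj},x_{nj})$, $n,j\in\mathbb N$, such that*

(i) *$W=(w_n)_{n\ge0}$ maps $Y$ onto $\mathbb R^{\mathbb N_0}$;*

(ii) *$|x_{nj}|\le\Lambda_np$ for all $j$, and $|x_{nj}|\le p$ for $j>n$;*

(iii) *$\sum_{j\le n}j^2p_n(e_{nj})\le2^{-n}$ for every $n$.*

*Proof* If $Y/\ker p$ were finite dimensional for every continuous seminorm $p$, then $Y$ would carry its weak topology and $Y^*$ would have a countable basis. This basis would embed $Y$ as a dense complete subspace of $\mathbb R^{\mathbb N}$, which is excluded. So we can fix $p$ with $Y/\ker p$ infinite dimensional.

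By Eidelheit's theorem, there is a continuous linear surjection $(W,W'):Y\to\mathbb R^{\mathbb N_0}\times\mathbb R^{\mathbb N_0}$. Since $Y=\ker W+\ker W'$, we may assume that $\ker W$ has infinite dimensional image in $Y/\ker p$. Let $w_n$ be the coordinates of $W$, and choose $v_n'$ such that $Wv'_n$ is the $n$th unit vector.

We choose pairs $(e_m,x_m)$, $m\in\mathbb N$, inductively. Put
$$H_m=\ker p+\operatorname{span}\{v_0',\dots,v_m',e_1,\dots,e_{m-1}\}.$$
The subspace $\ker W\cap\bigcap_{l<m}\ker x_l$ has infinite dimensional image in $Y/\ker p$, so it contains some $e_m\notin H_m$. By the Hahn–Banach theorem in $Y/\ker p$, there is a functional $x_m$, bounded by a multiple of $p$, with $x_m(e_m)=1$ and $x_m=0$ on $H_m$.

Put $v_n=v_n'-\sum_{m<n}x_m(v_n')e_m$. The pairs $(v_n,w_n)$ and $(e_m,x_m)$ together form a biorthogonal system. Relabel the latter by $\mathbb N\times\mathbb N$. Rescale the pairs with $j\le n$ to obtain (iii), and those with $j>n$ to obtain $|x_{nj}|\le p$. Then (ii) holds for suitable $\Lambda_n$. □

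**Theorem 4** *Let $Y$ be a nonnormable Fréchet space which is not isomorphic to $\mathbb R^{\mathbb N}$. Then there are a closed convex cone $C$ and a closed convex set $E$ in $Y$ satisfying* (3).

*Proof* We use the system of Lemma 3. The open mapping theorem, applied to $W$, gives the following fact.

(O) For each neighborhood $U$ of $0$ there is $N$ such that $W(U)$ contains all sequences $t$ with $t_0=\dots=t_N=0$.

The map $(n,j)\mapsto[n,j]:=2^{n-1}(2j+1)+1$ is a bijection from $\mathbb N\times\mathbb N_0$ onto $\{2,3,\dots\}$, with $[n,j]>n$ and $[n,j]\ge2j$. Define $f_m\in Y^*$ and $r_m\ge0$ recursively by
$$f_1=w_0,\qquad f_{[n,0]}=w_n,\qquad f_{[n,j]}=f_n+\frac{w_n+x_{nj}}{j^2}\quad(j\ge1),$$
$$r_1=0,\qquad r_{[n,0]}=0,\qquad r_{[n,j]}=r_n+\frac1j\quad(j\ge1).$$
Put $g_m=f_m-r_m$ and
$$C=\{y:f_m(y)\ge0\text{ for all }m\},\qquad E=\{y:g_m(y)\ge0\text{ for all }m\}.$$
These sets are closed and convex, $E+C=E$, and $0\notin E$.

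*Step 1: $E$ is nonempty.* Let $t_0=1$ and $t_n=\Lambda_n+2^n$ for $n\geq1$. By (O), there is a point $y=\sum_{n\le N}t_nv_n+u$ with $p(u)\le1$ and $Wy=t$. Then $|x_{nj}(y)|=|x_{nj}(u)|\le\Lambda_n$. So $g_1(y)=1$, $g_{[n,0]}(y)\ge1$, and for $j\ge1$,
$$g_{[n,j]}(y)\ge g_n(y)+\frac{2^n}{j^2}-\frac1j\ge g_n(y)-2^{-n-2}.$$
By induction, $g_m(y)\ge1-\sum_{n<m}2^{-n-2}>0$ for all $m$.

*Step 2: if $f_m(d)>0$ for all $m$, then $d\in\operatorname{qi}(C)$.* Fix $v\in Y$ and a neighborhood $U\subseteq\{p\le1\}$ of $0$. Take $N$ from (O), and put
$$U_0=\{u\in U:w_0(u)=\dots=w_N(u)=0\},\qquad I=\{1\}\cup\{[n,j]:n\le N,\ j\ge0\}.$$
Note that $I$ contains $1,\dots,N$. Since $f_{[n,j]}(d)\to f_n(d)$ as $j\to\infty$, we have $\inf_{m\in I}f_m(d)>0$. For $u\in U_0$, $n\le N$ and $j\ge0$,
$$|f_{[n,j]}(v+u)|\le|f_n(v+u)|+|w_n(v)|+\Lambda_n(p(v)+1).$$
By induction on $n\le N$, the numbers $f_m(v+u)$ are bounded uniformly in $m\in I$ and $u\in U_0$. Hence there is $\lambda>0$ with $f_m(\lambda d+v+u)\ge0$ for all such $m$ and $u$.

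By (O), choose $u\in U_0$ such that $c=\lambda d+v+u$ satisfies $w_n(c)=\Lambda_n(p(\lambda d+v)+1)$ for all $n>N$. For these $n$ we have $w_n(c)\ge|x_{nj}(c)|$. Thus $f_{[n,0]}(c)\ge0$ and $f_{[n,j]}(c)\ge f_n(c)$ for $j\geq 1$. Induction on $m$ gives $c\in C$. So $C-\mathbb R_+d$ meets $v+U$, as required.

*Step 3: every point is strictly dominated.* Fix $y\in E$, and put $\gamma_m=g_m(y)$ and $L=p(y)+1$. For fixed $n$,
$$0\le\gamma_{[n,j]}=\gamma_n-\frac1j+O(j^{-2})\qquad(j\to\infty).$$
Therefore $\gamma_n>0$ for every $n$. Call a pair $(\delta,J)$ *suitable for $n$* if $0<\delta<1$, $J\ge n$ is an integer, and

$$\gamma_n-\delta\ge\frac{2L}J,\qquad\delta\sum_{j=1}^Jj^2p_n(e_{nj})\le2^{-n}. \tag{8}$$

There are suitable pairs with arbitrarily small $\delta$: first fix $J\ge\max\{n,4L/\gamma_n\}$, and then decrease $\delta$.

We assign a suitable pair $(\delta_n,J_n)$ to every $n$ by recursion. Start with any suitable pair for $1$, and suppose that $(\delta_n,J_n)$ has been assigned.

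For $0\le j\le J_n$, choose a suitable pair for $[n,j]$ with $\delta_{[n,j]}\le\delta_n$. For $j=0$ require also that
$$\delta_{[n,0]}<1-\delta_n,\qquad\delta_{[n,0]}\,p_n(v_n)\le2^{-n}.$$
For $j>J_n$, put
$$\delta_{[n,j]}=\delta_n+\frac{\delta_{[n,0]}}{j^2}\in(0,1),\qquad J_{[n,j]}=[n,j].$$
This pair satisfies the second condition in (8) by Lemma 3(iii). As $j>n$, we have $|x_{nj}(y)|\le p(y)$, and the first condition follows from
$$\gamma_{[n,j]}-\delta_{[n,j]}=\gamma_n-\delta_n+\frac{\gamma_{[n,0]}-\delta_{[n,0]}+x_{nj}(y)}{j^2}-\frac1j\ \ge\ \frac{2L}{J_n}-\frac Lj\ \ge\ \frac Lj\ \ge\ \frac{2L}{[n,j]}.$$
This completes the recursion.

For $j\ge1$ put $\xi_{nj}=j^2(\delta_{[n,j]}-\delta_n)-\delta_{[n,0]}$. Then $\xi_{nj}=0$ for $j>J_n$, and $|\xi_{nj}|\le2j^2\delta_n$ for $j\le J_n$. Define
$$d=\delta_1v_0+\sum_{n\ge1}\Big(\delta_{[n,0]}v_n+\sum_{j=1}^{J_n}\xi_{nj}e_{nj}\Big).$$
The seminorm $p_n$ of the $n$th term is at most $3\cdot2^{-n}$, so the series converges. By biorthogonality, $w_0(d)=\delta_1$, $w_n(d)=\delta_{[n,0]}$ and $x_{nj}(d)=\xi_{nj}$. Induction gives $f_m(d)=\delta_m$ for all $m$. Since $0<\delta_m<\gamma_m$, we have $y-d\in E$, and $d\in\operatorname{qi}(C)$ by Step 2. □

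We next consider linear spaces with the core convex topology, which is the setting of [6], and weak\* duals.

**Proposition 4** (i) *Every infinite dimensional linear space with the core convex topology contains a closed convex cone $C$ and a closed convex set $E$ satisfying* (3).

(ii) *The weak\* dual of a nonnormable Fréchet space does not have property $(\mathrm W_c)$.*

*Proof* Let $V$ be a linear space with basis $\{a_n,b_n:n\in\mathbb N\}$. Identify a linear functional $f$ on $V$ with the numbers $\alpha_n=f(a_n)$ and $\zeta_n=f(b_n)$, and put $\zeta_0=0$. In this way the algebraic dual $V'$ is a copy of $\mathbb R^{\mathbb N}$. The set
$$D=\big\{f:\ \alpha_n,\zeta_n\ge0\ \text{ and }\ \alpha_n+\zeta_{n-1}\le\sqrt{\zeta_n\alpha_i}\ \text{ for all }1\le i\le n\big\}$$
is a closed convex cone in $V'$. It has two properties.

(a) If $f\in D$ and some $\alpha_m=0$, then $f=0$. Indeed, $\alpha_n=\zeta_{n-1}=0$ for $n\ge m$, and downward induction gives the same for $n<m$.

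(b) Given $f\in D\setminus\{0\}$ and $N$, we may replace the numbers $\alpha_n$, $n>N$, by arbitrary positive numbers and remain in $D$, provided that we choose $\zeta_{N+1},\zeta_{N+2},\dots$ successively large enough. Likewise, every positive sequence $(\alpha_n)$ occurs for some $f\in D$.

Put
$$C=\{y:f(y)\ge0\text{ for all }f\in D\},\qquad E=\Big\{y:f(y)+\sum_n\alpha_n\ge0\text{ for all }f\in D\Big\}.$$
Both sets are convex and $\sigma(V,V')$-closed, and $0\in E=E+C$. Taking $\alpha_n=2^{-n}$ shows that $-3a_1\notin E$. The bipolar theorem gives $C^+=D$, so every $a_m$ lies in $\operatorname{qi}(C)$ by (a).

Let $y\in E$ belong to the span of $\{a_n,b_n:n\le N\}$. By (b), we can make $\sum_{n>N}\alpha_n$ arbitrarily small without changing $f(y)$. Hence $f(y)+\sum_{n\le N}\alpha_n\ge0$ for all $f\in D$, and so $y-a_{N+1}\in E$. Thus (3) holds in $V$, both for $\sigma(V,V')$ and for the core convex topology.

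For (i), write the given space as $V\times V_1$ and use $C\times V_1$ and $E\times V_1$.

For (ii), let $Z$ be the Fréchet space, and let $S:Z\to V'$ be a continuous linear surjection. Since $S$ is onto and open, its adjoint $S^*$ is an isomorphism of $(V,\sigma(V,V'))$ onto the weak\* closed subspace $(\ker S)^\perp$. Therefore $S^*E$ is weak\* closed, convex and relatively $S^*C$-proper, and $\operatorname{qri}(S^*C)=S^*(\operatorname{qi}(C))$. It has no weak minimal element. □

Combining the above results, we obtain the characterization announced in Sect. 1.

**Theorem 5** *Let $Z$ be a real Fréchet space.*

(i) *$Z$ has property* (W) *if and only if $Z$ is normable.*

(ii) *$Z$ has property $(\mathrm W_c)$ if and only if $Z$ is normable or isomorphic to $\mathbb R^{\mathbb N}$.*

(iii) *For $Z^*$ with the weak\* topology, each of* (W) *and $(\mathrm W_c)$ is equivalent to the normability of $Z$.*

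*Proof* If $Z$ is normable, then it is a Banach space, and both $Z$ and its weak\* dual have (W) by Theorem 2. The space $\mathbb R^{\mathbb N}$ has $(\mathrm W_c)$ by Proposition 3 and fails (W) by Theorem 3. Every other nonnormable Fréchet space fails $(\mathrm W_c)$ by Theorem 4. The weak\* dual of any nonnormable Fréchet space fails $(\mathrm W_c)$ by Proposition 4. Since (W) implies $(\mathrm W_c)$, all assertions follow. □

The next example, in the spirit of the supportless sets in [5,10], shows that completeness cannot be omitted from Theorem 2.

*Example 2* Let $\mathfrak s$ be the space of rapidly decreasing sequences, and give $Y=\mathbb R\times\mathfrak s$ the norm of $\mathbb R\times\ell_2$. With $a=(n^{-2})_n$, put
$$C=\{(t,x):t\ge\|x\|_1\},\qquad E=\{(t,x):t\ge\|x-a\|_1\}.$$
Both sets are closed and convex. For $(t,x)\in E$, let $u_n=2^{-n}(x_n-a_n)$ and $d=(\|u\|_1,u)\in C$. Then $(t,x)-d\in E$, and $u$ has infinite support because $a\notin\mathfrak s$. A functional $(\tau,\xi)\in\mathbb R\times\ell_2$ belongs to $C^+$ exactly when $\|\xi\|_\infty\le\tau$. If it vanishes at $d$, then $|\xi_n|=\tau$ for infinitely many $n$, which forces $(\tau,\xi)=0$. Hence $d\in\operatorname{qi}(C)$, and (3) holds.

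## 5 Weak minimal solutions for nonsolid cones

In this section $K$ is a topological space, and $Y$ is a Banach space or a dual Banach space with its weak\* topology. We put
$$\operatorname{epi}F=\{(x,y)\in K\times Y:y\in F(x)+C\}.$$
We call $F$ *coercive* if, for every closed ball $B\subseteq Y$, the set $\{x:(F(x)+C)\cap B\ne\emptyset\}$ lies in a compact subset of $K$. This is automatic when $K$ is compact.

**Theorem 6** *Let $\operatorname{qi}(C)\ne\emptyset$, and let $F$ be coercive with $\operatorname{epi}F$ closed. Then* (SOP) *has a weak minimal solution if and only if $F(x)$ is $C$-proper for every $x\in K$.*

*Proof* If $F(x)+C=Y$ for some $x$, then there is no solution by Lemma 1(ii). Suppose now that all values are $C$-proper, and put $E=F(K)+C$.

For a closed ball $B$, let $K_B$ be a compact set given by coercivity. The set $E\cap B$ is the projection of $\operatorname{epi}F\cap(K_B\times B)$ along the compact factor, so it is closed. Hence $E$ satisfies the closedness assumption of Theorem 2.

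Take $a\in F(K)$ and $d\in\operatorname{qi}(C)$. The sets
$$L_n=\{x\in K:a-nd\in F(x)+C\},\qquad n\in\mathbb N_0,$$
are closed and decreasing, and $L_0$ lies in a compact set. If all of them were nonempty, they would have a common point $x$. The closed set $F(x)+C$ would then contain the dense set $a+C-\mathbb R_+d$, contrary to $C$-properness. So $a-nd\notin E$ for some $n$, and $F(K)$ is relatively $C$-proper. Theorem 2 now gives $\operatorname{WMin}(F(K),C)\neq\emptyset$. □

Recall that $F$ is upper semicontinuous if $\{x:F(x)\subseteq U\}$ is open for every open $U\subseteq Y$. For the spaces of this section, the following consequence replaces the interior in [6, Corollary 6] by the quasi interior.

**Corollary 2** *Let $\operatorname{qi}(C)\neq\emptyset$, let $K$ be compact, and let $F$ be upper semicontinuous. If $F(x)$ is $C$-proper and $F(x)+C$ is closed for every $x\in K$, then* (SOP) *has a weak minimal solution. If $Y$ has the norm topology, $C$ is closed and $C-C=Y$, then it suffices that the sets $F(x)+C$ are vectorially closed and different from $Y$.*

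*Proof* Let $y\notin F(x)+C$. Choose an open symmetric neighborhood $U$ of $0$ such that $y+U+U$ is disjoint from $F(x)+C$. For $x'$ near $x$ we have $F(x')\subseteq F(x)+U$, and so $F(x')+C$ is disjoint from $y+U$. Thus $\operatorname{epi}F$ is closed, and Theorem 6 applies. The last assertion follows from Proposition 1. □
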